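# On efficient semiparametric inference in geostatistical regression: a necessary and sufficient condition on the covariates

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine which fixed covariates allow a spatial regression to be fitted as efficiently as if the law of the spatial error were known. The setting is an increasing domain, with sites from a stationary point process, Gaussian measurement error, and covariates that are mapped over the domain and meet mild growth, continuity and rank conditions. The criterion is uniform integrability of the covariate periodogram. If it holds, one estimator is asymptotically efficient, with valid confidence regions, under every stationary error field with finite second moments. The field need not be Gaussian, mixing or ergodic. If the criterion fails, no estimator matches generalized least squares even over Gaussian fields with bounded, compactly supported spectral densities. Both results concern limits at a fixed error law.

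*Keywords*: Adaptive estimation; Geostatistics; Periodogram; Random field; Semiparametric efficiency

## 1. Introduction

A geostatistical regression explains a response, recorded once at scattered sites, by covariates, a spatially dependent error and measurement error (Cressie, 1993). Often the regression coefficients are the object of study, and little is known about the spatial error beyond stationarity. This paper identifies the covariates for which that ignorance costs nothing in large samples.

Mardia and Marshall (1984) gave likelihood theory for Gaussian errors with a parametric covariance function. Chu *et al.* (2014) removed the parametric form. They treated congruent subdomains as replicates, fitted a local Karhunen–Loève expansion and used the estimated covariance to reweight the regression. Under conditions that include smooth eigenfunctions and rapid mixing between subdomains, they proved root-$N$ consistency of a local optimizer. Their theory gives neither a limit distribution nor efficiency. It leaves open whether replication by translation can recover all the information in the data, and whether anything beyond stationarity is needed.

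Earlier efficiency results restrict the errors. For time series with the fixed regressors of Grenander (1954), Hannan (1963) recovered the efficiency of generalized least squares under short memory and a continuous spectral density. Hidalgo and Robinson (2002) allowed long memory linear processes with stochastic regressors. A second line of work, beginning with Stein (1956), Stone (1975) and Bickel (1982), adapts to the unknown density of independent errors. It extends to the innovations of time series models (Steigerwald, 1992; Drost *et al.*, 1997) and of spatial autoregressions (Robinson, 2010). On the negative side, Ritov and Bickel (1990) showed that information bounds may be unattainable without smoothness, and Pötscher (2002) gave lower bounds for estimating a spectral density at a point. To our knowledge, no published result characterizes the fixed covariates that permit adaptation to unrestricted stationary dependence.

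Here we give such a characterization, for stationary sampling sites, mapped covariates and Gaussian measurement error, under the regularity conditions of Section 5. There are only two cases. If the periodogram of the covariates is uniformly integrable, the local log-likelihood of an oracle who knows the error law can be reconstructed from one realization, whatever that law is. Otherwise, adaptation already fails within a class of Gaussian fields with bounded spectra. Thus the covariates that permit adaptation to an arbitrary Gaussian covariance also permit adaptation to an arbitrary stationary law.

The construction develops the replication idea of Chu *et al.* (2014) by using overlapping translates of the whole covariate map. Translates have long been used in spatial significance tests (Lotwick and Silverman, 1982). We combine them with downweighting of prominent covariate frequencies, which Samarov (1987) proposed for robustness, and with score matching (Cox, 1985; Hyvärinen, 2005), which Feng *et al.* (2024) applied to regression with independent errors. The converse uses an integration by parts of van Trees type (Gill and Levit, 1995).

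Section 2 gives the model and the criterion, Section 3 the estimator and Section 4 some examples. The theorems are in Section 5 and the proofs in the appendices.

## 2. Random-field model

### 2.1. The model and the oracle

Let $R_n=[0,n]^d$, $v=n^d$ and $Q_r=[-r,r]^d$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, or the volume of a set. Let $S$ be a stationary point process on $\mathbb R^d$ with intensity $\rho$. At the $N$ sites of $S_n=S\cap R_n$ we observe

$$y(s)=x_n(s)^{\mathrm T}\beta+e(s),\qquad e(s)=\varepsilon_1(s)+\varepsilon_2(s). \tag{1}$$

The covariate $x_n(s)\in\mathbb R^p$ is non-random and known throughout $R_n$, as elevation or satellite imagery would be. It is set to 0 outside $R_n$. Write $X$ for the $N\times p$ design matrix.

The marked process $\{(s,\varepsilon_1(s)):s\in S\}$ is strictly stationary. Given this process, the $\varepsilon_2(s)$ are independent $N(0,\sigma^2)$, with $\sigma>0$ unknown. The sites may depend on $\varepsilon_1$. The mean of $\varepsilon_1$ is arbitrary, so it absorbs any intercept. Lattice data and time series are covered by taking $S=\mathbb Z^d+U$, with $U$ uniform on $[0,1)^d$, and $x_n$ constant on unit cells.

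Let $p_n$ be the conditional density of the error vector $e$ given $S_n$. An oracle who knows $p_n$ has the log-likelihood ratio

$$\Lambda_n(t)=\log\frac{p_n(e-v^{-1/2}Xt)}{p_n(e)},\qquad t\in\mathbb R^p, \tag{2}$$

for comparing $\beta+v^{-1/2}t$ with the true value $\beta$.

*Definition 1.* An estimator $\hat\beta$ and a positive definite matrix statistic $\hat{\mathcal I}$ are *adaptive* at a given law if $\hat{\mathcal I}$ and its inverse are $O_p(1)$ and, with $Z_n=v^{1/2}(\hat\beta-\beta)$,

$$\Lambda_n(t)=t^{\mathrm T}\hat{\mathcal I}Z_n-\tfrac12t^{\mathrm T}\hat{\mathcal I}t+o_p(1)\qquad\text{for every }t. \tag{3}$$

Suppose, in particular, that $\varepsilon_1$ is a centred Gaussian field independent of $S$. Let $\Sigma=\operatorname{var}(e\mid S)$ and $\hat\beta_{\rm GLS}=(X^{\mathrm T}\Sigma^{-1}X)^{-1}X^{\mathrm T}\Sigma^{-1}y$. Then $\Lambda_n$ is exactly quadratic, and comparing coefficients in equation (3) gives

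$$v^{1/2}(\hat\beta-\hat\beta_{\rm GLS})=o_p(1),\qquad \hat{\mathcal I}=v^{-1}X^{\mathrm T}\Sigma^{-1}X+o_p(1). \tag{4}$$

### 2.2. The covariate periodogram

Write $\tilde g(\omega)=\int g(s)\exp(-\mathrm i\omega^{\mathrm T}s)\,\mathrm ds$. The periodogram of the covariates is $P_n(\omega)=v^{-1}|\tilde x_n(\omega)|^2$, and our criterion is

$$\lim_{k\to\infty}\limsup_{n\to\infty}\int P_n(\omega)\,1\{P_n(\omega)>k\}\,\mathrm d\omega=0. \tag{5}$$

It says that no fixed share of the covariate variation lies on a set of frequencies of vanishing volume.

To see its role, let $\xi$ be a stationary field with spectral measure $F$. Then $v^{-1}E|\int x_n\xi|^2=\int P_n\,\mathrm dF$. When $P_n$ is bounded, a field with a small second moment therefore has a small effect on the regression, however strong its dependence. Condition (5) makes the covariates close, in mean square, to covariates with this property.

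## 3. Statistical inference

### 3.1. Flattened covariates and a pilot estimate

For an integer $k\ge1$, let $\kappa_k$ be the uniform density on $Q_{1/k}$, and let $\chi_k=1_{[2/k,1-2/k]^d}*\kappa_k$. Let $x_k^\flat(s)$ be $\chi_k(s/n)$ times the inverse Fourier transform of $\tilde x_n1(P_n\le k)$. The *flattened covariate* is

$$x_{n,k}=x_k^\flat*\kappa_k .$$

It is real and vanishes within distance $n/k-1$ of the boundary of $R_n$. Let $X_k$ be its design matrix.

Let $\hat k$ be the least $k$ for which $|(X-X_k)^{\mathrm T}X|<\lambda_{\min}(X^{\mathrm T}X)/2$. The pilot estimate is

$$\beta^\circ=(X_{\hat k}^{\mathrm T}X)^{-1}X_{\hat k}^{\mathrm T}y, \tag{6}$$

with $\beta^\circ=0$ if there is no such $k$.

### 3.2. A local expansion of the score

The oracle's score is a weighted sum of conditional means of the measurement errors. We expand these conditional means in functions of nearby residuals.

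Fix a countable rational vector space $\mathcal G$ of smooth, compactly supported functions on $\mathbb R^d\times\mathbb R$. Choose it so that every continuous function of compact support is a uniform limit of members of $\mathcal G$ supported in a common compact set. For values $z=\{z(s)\}$ attached to the sites, a *feature* has the form

$$h_s(z)=c\,1[\#\{S\cap(s+Q_r)\}\le q]\,\cos\Big\{\sum_{s'\in S}\varphi(s'-s,z(s'))\Big\}, \tag{7}$$

or the same form with a sine. Here $r\ge2$ and $q\ge1$ are integers, and $\varphi\in\mathcal G$ vanishes outside $Q_r\times\mathbb R$. The constant $c=c(\varphi)>0$ is chosen so that $h_s$ and its first and second partial derivatives in $z$ are bounded by 1. List the features as $h_1,h_2,\ldots$, inserting zero functions where necessary so that $h_l$ has $r,q\le l$.

### 3.3. Estimation from translated covariates

Put $m=\lceil\log n\rceil$ and $b=n/(2m)$. For $u\in Q_b$, let $T^u(z)$ be the vector of length $pm^2$ that stacks

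$$v^{-1/2}\sum_{s\in S}x_{n,k}(s-u)\,h_{l,s}(z),\qquad 1\le k,l\le m .$$

We take $n$ so large that $b\ge m+1$. Then $T^u$ involves only sites in $R_n$. Define the derivative along the translated covariates by

$$\partial_uF=v^{-1/2}\sum_{s\in S}\frac{\partial F}{\partial z(s)}\,x_n(s-u)^{\mathrm T}.$$

Let $W=[0,b]^d$, and write 'ave' for a Lebesgue average. For $w\in W$, let $\hat B_w(z)$ be the $pm^2\times p$ matrix that minimizes

$$\mathop{\rm ave}_{u\in W-w}\big\{|B^{\mathrm T}T^u|^2-2\operatorname{tr}(B^{\mathrm T}\partial_uT^u)\big\}+m^{-1}|B|^2. \tag{8}$$

Explicitly, $\hat B_w=\{\operatorname{ave}(T^uT^{u\mathrm T})+m^{-1}I\}^{-1}\operatorname{ave}(\partial_uT^u)$. Put

$$\hat B=\mathop{\rm ave}_{w\in W}\hat B_w,\qquad \hat\Delta=\hat B^{\mathrm T}T^0,\qquad \hat J=\hat B^{\mathrm T}\partial_0T^0 .$$

Evaluate these at the residuals $e^\circ=y-X\beta^\circ$. Let $\hat{\mathcal I}$ be the symmetric part of $\hat J(e^\circ)$ if that is positive definite, and $I_p$ otherwise. The final estimate is

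$$\hat\beta=\beta^\circ+v^{-1/2}\hat{\mathcal I}^{-1}\hat\Delta(e^\circ). \tag{9}$$

No step uses $\sigma$ or the law of the sites or errors.

## 4. Examples

### 4.1. Trends and irregular surfaces

If $x_n(s)=g(s/n)$ for a fixed, bounded, non-null function $g$, then $P_n(\omega)=v|\tilde g(n\omega)|^2$ concentrates at the origin. Condition (5) therefore fails for polynomial trends and for a treatment applied to half of the domain. Irregular surfaces behave differently, even when they have long memory.

*Proposition 1.* Let $x_n$ be the restriction to $R_n$ of one realization of a real, centred, stationary and ergodic Gaussian field with continuous paths. Almost surely, assumption 1 of Section 5 holds. Condition (5) holds almost surely if the field has a spectral density, and fails almost surely otherwise.

For several covariates, condition (5) can be checked one co-ordinate at a time.

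### 4.2. Two designs with the same regression spectrum

Classical theory describes a design by its limiting autocovariances (Grenander, 1954). These do not determine whether condition (5) holds. Take $d=1$ and $l=\lfloor n^{1/2}\rfloor$, and compare

$$\cos(s^2/n)\qquad\text{and}\qquad\cos\{(s\bmod l)^2/l\}.$$

Both satisfy assumption 1, and both have limiting autocovariance $\frac12\int_0^1\cos(2th)\,\mathrm dt$ at lag $h$.

The first has a bounded periodogram, because Fresnel integrals are bounded. For the second, periodicity and Plancherel's identity give $\int P_n(\omega)|\exp(\mathrm i\omega l)-1|^2\,\mathrm d\omega=O(l/n)$. Its periodogram thus concentrates on sets of vanishing length, and condition (5) fails. By the results below, the first design permits adaptation and the second does not.

## 5. Theoretical properties

The following conditions are used.

*Assumption 1.* The functions $x_n$ are measurable, $\sup_s|x_n(s)|=O(\log n)$, $\int|x_n|^4=O(v)$ and

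$$\lim_{r\to0}\limsup_{n\to\infty}\sup_{u\in Q_r}v^{-1}\int|x_n(s+u)-x_n(s)|^2\,\mathrm ds=0 .$$

*Assumption 2.* The process $S$ is simple, stationary and almost surely non-empty, with $E\{\#(S\cap Q_1)^2\}<\infty$. Also, $v/\lambda_{\min}(X^{\mathrm T}X)=O_p(1)$.

*Assumption 3.* The errors are as in Section 2.1, and $E[\{\sum_{s\in S\cap Q_1}|\varepsilon_1(s)|\}^2]<\infty$.

Assumption 1 allows covariates with jumps. Assumption 2 holds for Poisson sites whenever the smallest eigenvalue of $v^{-1}\int x_nx_n^{\mathrm T}$ is bounded away from 0. The moment condition in assumption 3 is needed only for the pilot estimate.

*Theorem 1.* Under assumptions 1–3 and condition (5), the pair $(\hat\beta,\hat{\mathcal I})$ of Section 3 is adaptive. Moreover,

$$(v\hat{\mathcal I})^{1/2}(\hat\beta-\beta)\to N(0,I_p) \tag{10}$$

in distribution, asymptotically independently of $\hat{\mathcal I}$. The convergence also holds conditionally on $S_n$, in probability.

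Hence the Wald regions have the stated limiting coverage given the design. Along any subsequence on which $\hat{\mathcal I}$ converges in law, the oracle's model is locally asymptotically mixed normal, and $\hat\beta$ attains the bound in the convolution theorem of Jeganathan (1982). The limiting information may be random, since the errors need not be ergodic. For centred Gaussian errors independent of the sites, we obtain equation (4) for every spectral measure.

For the converse, a spectral density $f$ is normalized so that the covariance at lag $h$ is $\int\cos(\omega^{\mathrm T}h)f(\omega)\,\mathrm d\omega$.

*Theorem 2.* Let assumption 1 hold and condition (5) fail. Fix $\beta$, $\sigma$ and any site process satisfying assumption 2. There are a cube $\Omega$ centred at 0 and a number $a_0>0$ with the following property. For every $a\in(0,a_0]$ and every sequence of estimators $\check\beta$, there is a spectral density with

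$$a1_\Omega\le f\le2a1_\Omega$$

such that $v^{1/2}(\check\beta-\hat\beta_{\rm GLS})$ does not tend to 0 in probability when $\varepsilon_1$ is the centred Gaussian field with density $f$, independent of $S$.

The density $f$ does not depend on $n$. It need not be continuous, so there is no conflict with the classical results for trends. If $\check\beta$ is regression equivariant, then $\check\beta-\hat\beta_{\rm GLS}$ is independent of $\hat\beta_{\rm GLS}$ given the sites, so the discrepancy is added noise. Together with equation (4), the two theorems give the characterization.

*Corollary 1.* Let assumption 1 hold, and suppose that some site process satisfies assumption 2. The following are equivalent.

(a) Condition (5) holds.

(b) One procedure is adaptive at every law satisfying assumptions 2 and 3.

(c) For some $\sigma$ and some site process satisfying assumption 2, one estimator differs from $\hat\beta_{\rm GLS}$ by $o_p(v^{-1/2})$ under every centred Gaussian field that is independent of the sites and has a bounded, compactly supported spectral density.

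Theorem 1 is pointwise in the error law, and we make no claim about finite sample performance. Unlike Chu *et al.* (2014), we use stationarity of the sites and knowledge of the covariates between sites. Neither is a restriction for lattice data.

## Appendix A: Properties of the flattened covariates

Write $\Phi=\{(s,e(s)):s\in S\}$, and write $\Phi-u$ for its translate. We use Campbell's formula $E\sum_sF(s,\Phi-s)=\rho\int E^0F(s,\Phi)\,\mathrm ds$, where $E^0$ is the Palm expectation (Daley and Vere-Jones, 2008).

*Lemma 1.* Let assumption 1 hold.

(a) Under condition (5), $\lim_k\limsup_nv^{-1}\int|x_n-x_{n,k}|^2=0$.

(b) If $h_s=h(\Phi-s)$ for a real measurable function $h$, then

$$E\Big|\sum_sx_{n,k}(s)h_s\Big|^2\le k^{3d+1}v\,E\Big(\sum_{s\in S\cap Q_1}|h_s|\Big)^2 .$$

(c) Let $S'$ be a finite set with at most $q$ points in each translate of $Q_1$. For real $g_s$, put $F(u)=\sum_{s\in S'}x_{n,k}(s-u)g_s$. Then

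$$\int|F|^2\le qk^{2d+1}v\sum g_s^2,\qquad \sup_u|F(u)|^2\le qk^d\Big(\int|x_n|^2\Big)\sum g_s^2 .$$

*Proof.* Decompose $x_n-x_{n,k}$ into the errors due to smoothing, to multiplication by $\chi_k$ and to deletion of frequencies. The first is controlled by the continuity condition in assumption 1. The second has squared norm at most $(6dv/k)^{1/2}(\int|x_n|^4)^{1/2}$. The third has squared norm at most $(2\pi)^{-d}v\int P_n1(P_n>k)$. This proves part (a).

By the Cauchy–Schwarz inequality and Plancherel's identity, $(2\pi)^{-d}\int|\tilde\chi_k|\le k^{d/2}$. Hence

$$\sup_\omega|\tilde x_k^\flat(\omega)|^2\le k^{d+1}v. \tag{11}$$

The sum in part (b) is $\int x_k^\flat\xi$, where $\xi(u)=\sum_s\kappa_k(s-u)h_s$. When the right-hand side is finite, $\xi$ is stationary and mean-square continuous, with $E\xi(0)^2\le k^{2d}E(\sum_{S\cap Q_1}|h_s|)^2$. Apply Bochner's theorem to $E\{\xi(0)\xi(u)\}$ and use inequality (11).

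For part (c), Plancherel's identity bounds $\int|F|^2$ by $k^{d+1}v\int\{\sum\kappa_k(s-u)g_s\}^2\mathrm du$. The last sum has at most $q$ non-zero terms, which gives the first inequality. The second follows from $|x_{n,k}|^2\le|x_k^\flat|^2*\kappa_k$, $\int|x_k^\flat|^2\le\int|x_n|^2$ and the Cauchy–Schwarz inequality. $\square$

*Lemma 2.* Under the conditions of theorem 1, $V_n=v^{1/2}(\beta^\circ-\beta)=O_p(1)$. On an event determined by $S_n$ whose probability tends to 1, replacing $e$ by $e+v^{-1/2}Xt$ replaces $V_n$ by $V_n+t$.

*Proof.* We have $E|X|^2=O(v)$ and $E|X-X_k|^2\le\rho\int|x_n-x_{n,k}|^2$. Lemma 1(a) and assumption 2 give $\lim_k\limsup_nP(\hat k>k)=0$. When $\hat k$ exists, the smallest singular value of $X_{\hat k}^{\mathrm T}X$ exceeds $\lambda_{\min}(X^{\mathrm T}X)/2$. For each fixed $k$, lemma 1(b) with $h_s=e(s)$ gives $X_k^{\mathrm T}e=O_p(v^{1/2})$. Both claims now follow from equation (6). $\square$

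## Appendix B: Proof of theorem 1

The letter $L$ denotes a deterministic quantity of the form $C(\log n)^C$, which may change between occurrences.

*Step 1: stability of the coefficients.* Call a site active for a feature if the indicator in equation (7) equals 1. Each translate of $Q_1$ contains at most $m$ active sites, so $R_n$ contains at most $Lv$. At an active site the feature depends on at most $m$ values of $z$. Therefore

$$|h_{l,s}|\le1,\qquad|\partial_{u'}h_{l,s}|\le Lv^{-1/2},\qquad|\partial_{u'}\partial_uh_{l,s}|\le Lv^{-1}.$$

Apply lemma 1(c), noting that $b^d\ge v/L$. Uniformly in $S$, $z$, $w\in W$ and $u,u'\in Q_b$, we obtain $|T^u|\le Lv^{1/2}$ and

$$\begin{gathered}\mathop{\rm ave}_{u\in W-w}|T^u|^2\le L,\qquad \mathop{\rm ave}_{u\in W-w}|\partial_{u'}T^u|^2\le L/v,\\ |\partial_uT^u|\le L,\qquad|\partial_{u'}\partial_uT^u|\le Lv^{-1/2}.\end{gathered} \tag{12}$$

The inverse in the formula for $\hat B_w$ has operator norm at most $m$. By the first line of display (12), the derivative of $\operatorname{ave}(T^uT^{u\mathrm T})$ is at most $Lv^{-1/2}$. Differentiating that formula gives

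$$|\hat B_w|\le L,\qquad|\partial_{u'}\hat B_w|\le Lv^{-1/2}. \tag{13}$$

*Step 2: consistency of the estimated score.* Put $\psi(\Phi)=\sigma^{-2}E^0\{\varepsilon_2(0)\mid\Phi\}$. Campbell's formula, applied to the process carrying both error components, shows that $\psi_s=\psi(\Phi-s)$ is a version of $\sigma^{-2}E\{\varepsilon_2(s)\mid\Phi\}$. Jensen's inequality then gives, for non-random $g$ of bounded support,

$$E\Big|\sum_sg(s)\psi_s\Big|^2\le\rho\sigma^{-2}\int|g|^2. \tag{14}$$

Let $\Delta^u=v^{-1/2}\sum_sx_n(s-u)\psi_s$. Gaussian integration by parts in $\varepsilon_2$ gives $E(F\Delta^{u\mathrm T})=E(\partial_uF)$ for the bounded smooth statistics $F$ considered here. All statistics in this step are evaluated at $e$.

For a non-random matrix $B$, it follows that

$$E|B^{\mathrm T}T^u-\Delta^u|^2=E\{|B^{\mathrm T}T^u|^2-2\operatorname{tr}(B^{\mathrm T}\partial_uT^u)\}+E|\Delta^u|^2 .$$

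For $B=\hat B_0$ there is one more term, in which the derivative falls on $\hat B_0$. By displays (12) and (13), its average over $u\in W$ is at most $Lv^{-1/2}$ in absolute value. Since $\hat B_0$ minimizes expression (8), stationarity gives, for every non-random $B$,

$$\mathop{\rm ave}_{u\in W}E|\hat B_0^{\mathrm T}T^u-\Delta^u|^2\le E|B^{\mathrm T}T^0-\Delta^0|^2+m^{-1}|B|^2+Lv^{-1/2}. \tag{15}$$

Translating $\Phi$ by $w$ shows that $(\hat B_w,T^0,\Delta^0)$ has the same law as $(\hat B_0,T^w,\Delta^w)$. By convexity, $E|\hat\Delta-\Delta^0|^2$ is therefore at most the left-hand side of inequality (15).

To choose $B$, define a finite measure $\nu$ on configurations by

$$\int F\,\mathrm d\nu=E\Big\{\#(S\cap Q_1)\sum_{s\in S\cap Q_1}F(\Phi-s)\Big\}.$$

Then $\psi\in L^2(\nu)$, because $E(\psi_s^2\mid S)\le\sigma^{-2}$. The sines and cosines in equation (7) span an algebra that contains the constants and generates the $\sigma$-field on configurations. By the monotone class theorem this algebra is dense in $L^2(\nu)$. Letting $q\to\infty$ shows that the features also have dense span.

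Fix $k$ and a finite linear combination $h$ of features. For large $n$ there is a matrix $B$, with norm independent of $n$, such that $B^{\mathrm T}T^0=v^{-1/2}\sum_sx_{n,k}(s)h_s$. Lemma 1(b) and inequality (14) give

$$E|B^{\mathrm T}T^0-\Delta^0|^2\le2k^{3d+1}\int(h-\psi)^2\,\mathrm d\nu+\frac{2\rho}{\sigma^2v}\int|x_n-x_{n,k}|^2 .$$

Choose $k$ by lemma 1(a), and then choose $h$. This proves that

$$E|\hat\Delta(e)-\Delta^0|^2\to0. \tag{16}$$

*Step 3: expansion of the likelihood.* Write $e_t=e+v^{-1/2}Xt$. For bounded $t$, both $\hat B$ and $\partial_0T^0$ change by at most $Lv^{-1/2}$ between $e$ and $e_t$. Also, $E|T^0(e)|^2\le L$ by display (12) and stationarity. Uniformly for bounded $t$,

$$\hat\Delta(e_t)=\hat\Delta(e)+\hat J(e)t+o_p(1),\qquad\hat J(e_t)=\hat J(e)+o_p(1). \tag{17}$$

The density $p_n$ is a Gaussian convolution, so it is smooth and positive. For bounded $F$,

$$E\{F(e_t)\mid S_n\}=E[F(e)\exp\{\Lambda_n(t)\}\mid S_n]. \tag{18}$$

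The likelihood ratio is a conditional expectation of the likelihood ratio for a shift of $\varepsilon_2$. Its second moment given $S_n$ is thus at most $\exp\{|Xt|^2/(\sigma^2v)\}=O_p(1)$. Its conditional mean is 1, so it is uniformly integrable.

The true score $\Delta_n(z)=-v^{-1/2}X^{\mathrm T}\nabla\log p_n(z)$ satisfies $\Delta_n(e)=E(\Delta^0\mid\text{data})$. By result (16), $E|\Delta_n(e)-\hat\Delta(e)|^2\to0$. Equation (18) and the Cauchy–Schwarz inequality give

$$\sup_{0\le\alpha\le1}E\{|\Delta_n(e_{-\alpha t})-\hat\Delta(e_{-\alpha t})|\mid S_n\}=o_p(1).$$

Integrating over $\alpha$ and using expansion (17), we obtain

$$\Lambda_n(t)=\int_0^1t^{\mathrm T}\Delta_n(e_{-\alpha t})\,\mathrm d\alpha=t^{\mathrm T}\hat\Delta(e)-\tfrac12t^{\mathrm T}\hat J(e)t+o_p(1). \tag{19}$$

*Step 4: the limit law.* The sequence $\hat\Delta(e)$ is tight by results (14) and (16). Uniform integrability in equation (18) makes $\hat\Delta(e_t)$ tight, and then expansion (17) makes $\hat J(e)$ tight.

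Let $A_n$ be any uniformly bounded function of $S_n$. Take a subsequence along which $(\hat\Delta(e),\hat J(e),V_n,A_n)$ converges in law to $(\Delta,J,V,A)$. Lemma 2 and equations (17)–(19) give, for bounded continuous $F$,

$$EF(\Delta+Jt,J,V+t,A)=E\{F(\Delta,J,V,A)\exp(t^{\mathrm T}\Delta-\tfrac12t^{\mathrm T}Jt)\}. \tag{20}$$

For almost every value of $(J,A)$, this identity holds conditionally for all rational $t$. Taking $F=1$ shows that $\Delta$ is conditionally centred normal with covariance $(J+J^{\mathrm T})/2$. The identity then extends to all real $t$ by continuity.

Comparing the conditional means of $\Delta$ on the two sides gives $J=J^{\mathrm T}$. If $Jt=0$ for some $t\ne0$, the exponential factor equals 1. Then $V+t$ and $V$ have the same conditional law, which is impossible. Thus $J$ is positive definite almost surely, and $J^{-1/2}\Delta$ is standard normal and independent of $(J,A)$.

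Since $e^\circ=e_{-V_n}$, expansion (17) now gives

$$\hat{\mathcal I}=\hat J(e)+o_p(1),\qquad\hat{\mathcal I}^{-1}=O_p(1),\qquad\hat{\mathcal I}Z_n=\hat\Delta(e)+o_p(1).$$

Every subsequence has a further subsequence of this kind, so results (3) and (10) and the asymptotic independence follow. For the conditional statement, fix a bounded continuous function of $\hat{\mathcal I}^{1/2}Z_n$. Take $A_n$ to be the sign of the difference between its mean given $S_n$ and its standard normal mean. Independence from $A$ shows that this difference tends to 0 in $L^1$. $\square$

## Appendix C: Proof of theorem 2

Rescale so that $\sigma=1$. By assumption 1 and Plancherel's identity, the measures $P_n(\omega)\,\mathrm d\omega$ are bounded and asymptotically tight. Since condition (5) fails, along a subsequence there are a co-ordinate $x$ of $x_n$ and sets $\Omega_n$ in a fixed cube $Q_{r_0}$ such that

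$$|\Omega_n|\to0,\qquad v^{-1}\int_{\Omega_n}|\tilde x|^2\ge c_0>0 .$$

We work along this subsequence and take $\Omega=Q_{r_0+2}$.

For a vector $w$ indexed by $S_n$, put $\tilde w(\omega)=\sum_sw(s)\exp(-\mathrm i\omega^{\mathrm T}s)$. Let $\zeta_\omega$ have entries $\exp(\mathrm i\omega^{\mathrm T}s)$, and let $\Pi$ be the orthogonal projection on the columns of $X$. Let $\Gamma$ have entries $\int_\Omega\cos\{\omega^{\mathrm T}(s-s')\}\,\mathrm d\omega$, and put $\bar\Sigma=I+\Gamma$.

*Step 1: preliminary bounds.* Apply Plancherel's identity after convolving with the indicator of a small cube whose transform does not vanish on $\Omega$. This gives

$$g^*\Gamma g\le C\sum_{s\in S_n}|g(s)|^2\,\#\{S\cap(s+Q_1)\}.$$

Hence, for a non-random function $g$ evaluated at the sites,

$$E(g^*\bar\Sigma g)\le C\int_{R_n}|g|^2. \tag{21}$$

Next, let $F$ be the Fourier transform of a finite complex measure on $R_n$. The measure is unchanged on multiplication by $\chi(\cdot/n)$, where $\chi$ is smooth, compactly supported and equal to 1 on $[0,1]^d$. Thus

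$$|F(\omega)|^2\le Cv\int|F(\omega')|^2(1+n|\omega-\omega'|)^{-4d}\,\mathrm d\omega'.$$

Sum over the cells $D$ of a grid of mesh $1/n$ that meet $Q_{r_0+1}$. We obtain the Plancherel–Pólya type bound

$$v^{-1}\sum_D\sup_D|F|^2\le C\Big(\int_\Omega|F|^2+v^{-3}\sup|F|^2\Big). \tag{22}$$

Finally, by the ergodic theorem for stationary point processes (Daley and Vere-Jones, 2008), $N/v$ converges almost surely to a positive limit. The empirical distribution of $\{s/n:s\in S_n\}$ also converges almost surely to the uniform law on $[0,1]^d$.

Call $\omega$ *$\delta$-resonant* if $|(I-\Pi)\operatorname{Re}(\gamma\zeta_\omega)|<\delta N^{1/2}$ for some complex $\gamma$ of modulus 1.

*Lemma 3.* For each $\epsilon>0$ there is $\delta\in(0,1)$ such that, almost surely for all large $n$, the $\delta$-resonant frequencies fill at most a fraction $\epsilon$ of each grid cell.

*Proof.* Suppose that they fill more. By Fubini's theorem, some segment of the cell parallel to the first axis contains $2p+2$ resonant frequencies $\omega+(\tau_l/n,0,\ldots,0)$, with $0\le\tau_1<\cdots<\tau_{2p+2}\le1$ and gaps at least $\epsilon/(4p+4)$.

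Consider the corresponding real waves. The projections under $\Pi$ of the first $p+1$ are linearly dependent, as are those of the last $p+1$. Hence there are sums

$$F_1(t)=\sum_{l\le p+1}\alpha_l\exp(\mathrm i\tau_lt),\qquad F_2(t)=\sum_{l>p+1}\alpha_l\exp(\mathrm i\tau_lt),$$

each with a unit coefficient vector, such that both vectors $\operatorname{Re}\{\zeta_\omega(s)F_j(s_1/n)\}$ have norm at most $\delta\{(p+1)N\}^{1/2}$. The inequality $|\operatorname{Im}(z_1\bar z_2)|\le|z_1||\operatorname{Re}z_2|+|z_2||\operatorname{Re}z_1|$ gives

$$N^{-1}\sum_{s\in S_n}|\operatorname{Im}(F_1\bar F_2)(s_1/n)|\le2(p+1)\delta .$$

However, $F_1\bar F_2$ is a non-zero exponential sum with strictly negative frequencies, so it is not real on $[0,1]$. By compactness, $\int_0^1|\operatorname{Im}(F_1\bar F_2)|\ge c(\epsilon,p)>0$. These functions are uniformly bounded and Lipschitz, so their empirical means converge uniformly to their integrals. This is a contradiction for small $\delta$. $\square$

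*Step 2: an event of positive probability.* Let $o$ be uniform on $[0,2\pi/n)^d$, independently of $S$. Let the $\omega_j$ be the points of $\Omega_n\cap\{o+(2\pi/n)\mathbb Z^d\}$, and define

$$g_j=\tilde x(\omega_j)/v,\qquad G(s)=\sum_jg_j\exp(\mathrm i\omega_j^{\mathrm T}s),\qquad Y=v^{-1}\operatorname{Re}\sum_{s\in S_n}x(s)G(s).$$

Orthogonality on $R_n$ gives $\int xG=\int_{R_n}|G|^2=v\sum|g_j|^2\le\int x^2$. Averaging over $S$ and $o$ gives $EY\ge\rho(2\pi)^{-d}c_0$. Also,

$$|Y|\le\Big\{v^{-1}\sum_{S_n}|G|^2\Big\}^{1/2}\Big\{v^{-1}\sum_{S_n}x^4\Big\}^{1/4}(N/v)^{1/4}.$$

Hölder's inequality shows that $E|Y|^{8/7}$ is bounded. Hence $P(Y\ge c_1)\ge c_1$ for a constant $c_1>0$.

Given $\epsilon$, take $\delta$ from lemma 3. When the conclusion of that lemma holds, inequality (22) with $F=v^{-1/2}\tilde x$ bounds the mean over $o$ of $\sum_{\rm resonant}|g_j|^2$ by $C\epsilon$.

Let $\mathcal E$ be the event that $Y\ge c_1$, that $\sum_{\rm resonant}|g_j|^2\le K\epsilon$ and that each of

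$$\frac Nv,\quad\frac vN,\quad\frac1v\sum_{S_n}|G|^2,\quad\frac{\operatorname{tr}(X^{\mathrm T}\bar\Sigma X)}v,\quad\frac v{\lambda_{\min}(X^{\mathrm T}X)},\quad\frac1v\sum_j|g_j|^2\zeta_{\omega_j}^*\bar\Sigma\zeta_{\omega_j}$$

is at most $K$. By step 1, assumption 2 and Markov's inequality, we can choose $K\ge1$, independently of $\epsilon$, so that $P(\mathcal E)\ge c_1/2$ for large $n$. In steps 3 and 4 we fix $(S,o)\in\mathcal E$.

*Step 3: sensitivity of generalized least squares.* For $a\le\frac12$, let $\mathcal F$ be the set of even functions with $a1_\Omega\le f\le2a1_\Omega$. For $f\in\mathcal F$ we have $I+a\Gamma\preceq\Sigma\preceq I+2a\Gamma\preceq\bar\Sigma$.

Put $w_0(s)=v^{-1/2}x(s)$ and

$$\Theta=w_0^{\mathrm T}X(\hat\beta_{\rm GLS}-\beta)=w^{\mathrm T}e .$$

The vector $w$ minimizes $w^{\mathrm T}\Sigma w$ subject to $X^{\mathrm T}w=X^{\mathrm T}w_0$. Since $w-w_0$ is orthogonal to $w_0$, comparison with $w_0$ gives

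$$|w-w_0|^2\le2aK,\qquad\int_\Omega|\tilde w|^2=w^{\mathrm T}\Gamma w\le2K,\qquad w^{\mathrm T}\Sigma w\le K. \tag{23}$$

For resonant $\omega_j$, put $t_j=0$. Otherwise consider $t=(I-\Pi)\operatorname{Re}(\gamma\zeta_{\omega_j})$. The real linear map $\gamma\mapsto\tilde t(\omega_j)$ is invertible, because

$$\operatorname{Re}\{\bar\gamma\,\tilde t(\omega_j)\}=|t|^2\ge\delta^2N|\gamma|^2 .$$

Choose $\gamma_j$, and hence $t_j$, so that $\tilde t_j(\omega_j)=v^{1/2}g_j$. Then $|\gamma_j|\le v^{1/2}|g_j|/(\delta^2N)$. The operator norm of $\Pi\bar\Sigma\Pi$ is at most $K^2$ on $\mathcal E$, so

$$X^{\mathrm T}t_j=0,\qquad\sum_jt_j^{\mathrm T}\bar\Sigma t_j\le C_K\delta^{-4}. \tag{24}$$

For $\eta\in(0,1)$, let $D_j=\omega_j+Q_{\eta/n}$, and define $\Gamma_j$ as $\Gamma$ with $D_j$ in place of $\Omega$. The cubes $D_j$ are disjoint, so $\sum\Gamma_j\preceq\Gamma$. Moreover,

$$(2\eta)^{-d}\sum_jw^{\mathrm T}\Gamma_jt_j=v^{-1}\sum_j\mathop{\rm ave}_{\omega\in D_j}\operatorname{Re}\{\overline{\tilde w(\omega)}\,\tilde t_j(\omega)\}.$$

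For non-resonant $\omega_j$ and $\omega\in D_j$,

$$|\tilde t_j(\omega)-v^{1/2}g_j|\le d\eta N|\gamma_j|\le d\eta\delta^{-2}v^{1/2}|g_j|.$$

Bounds (22) and (23) give $v^{-1}\sum_j\sup_{D_j}|\tilde w|^2\le C_K$. Replacing every $\tilde t_j(\omega)$ by $v^{1/2}g_j$, including the resonant terms, therefore changes the sum by at most $C_K(\eta\delta^{-2}+\epsilon^{1/2})$.

After this replacement the sum equals $v^{-1/2}\operatorname{Re}\sum_sw(s)G(s)\mu(s)$, where $\mu(s)=\operatorname{ave}_{\tau\in Q_\eta}\exp(\mathrm i\tau^{\mathrm T}s/n)$. Since $|\mu|\le1$ and $|\mu-1|\le d\eta$, it differs from $Y$ by at most $C_K(a^{1/2}+\eta)$. Choose $a_0$ and $\epsilon$ small, which fixes $\delta$, and then choose $\eta$ small. For every $a\le a_0$ and $f\in\mathcal F$,

$$\sum_jw^{\mathrm T}\Gamma_jt_j\ge(2\eta)^dc_1/2. \tag{25}$$

*Step 4: a Bayes lower bound.* Fix $f_*\in\mathcal F$. Let the $\theta_j$ be independent with density $2\sin^2(\pi\theta)$ on $[0,1]$. Define $f_\theta\in\mathcal F$ to equal

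$$a+\frac a2\sum_j\theta_j(1_{D_j}+1_{-D_j})$$

on the union of the cubes $\pm D_j$, and to equal $f_*$ elsewhere. Then $\partial\Sigma/\partial\theta_j=a\Gamma_j$. Let $q(\theta,e)$ be the joint density, and put

$$H=\sum_j(t_j^{\mathrm T}e)\,\frac{\partial\log q}{\partial\theta_j}.$$

The prior vanishes on the boundary, so $E(H\mid e)=0$. Because $\Sigma w$ lies in the column space of $X$, we have $t_j^{\mathrm T}\Sigma w=0$ for all $\theta$. Integration by parts and differentiation of this identity give

$$E(H\Theta)=-\sum_jE\Big(t_j^{\mathrm T}\Sigma\frac{\partial w}{\partial\theta_j}\Big)=a\sum_jE(w^{\mathrm T}\Gamma_jt_j)\ge a(2\eta)^dc_1/2. \tag{26}$$

We next bound $EH^2$. The prior scores are independent and centred, with variance $4\pi^2$. Since $\Sigma\preceq\bar\Sigma$, their contribution to $H$ has second moment at most $4\pi^2\sum t_j^{\mathrm T}\bar\Sigma t_j$.

Given $\theta$, the remaining contribution is $\frac12\sum_j(b_j^{\mathrm T}\xi)(\xi^{\mathrm T}A_j\xi-\operatorname{tr}A_j)$. Here $\xi$ is standard normal, $b_j=\Sigma^{1/2}t_j$ and $A_j=a\Sigma^{-1/2}\Gamma_j\Sigma^{-1/2}$. These matrices satisfy $A_j\succeq0$, $\sum A_j\preceq I$ and $\operatorname{tr}A_j\le2^dK$. Separating the Hermite components of degrees 3 and 1 bounds its second moment by

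$$\frac32\sum_{j,l}b_j^{\mathrm T}b_l\operatorname{tr}(A_jA_l)+\Big|\sum_jA_jb_j\Big|^2\le\frac52\sum_j|b_j|^2\operatorname{tr}A_j .$$

For the last inequality we used $\operatorname{tr}(A_jA_l)\ge0$, $\sum_l\operatorname{tr}(A_jA_l)\le\operatorname{tr}A_j$ and $|\sum A_jb_j|^2\le\sum b_j^{\mathrm T}A_jb_j$. By bound (24), $EH^2$ is bounded independently of $n$ and $f_*$.

Inequality (26) now implies that $E(\Theta-\Theta')^2\ge c_2>0$ for every bounded function $\Theta'$ of $e$. Let $\check\Theta=w_0^{\mathrm T}X(\check\beta-\beta)$, and let a subscript $M$ denote truncation to $[-M,M]$. Given $\theta$, the variable $\Theta$ is centred normal with variance at most $K$. We can thus fix $M\ge1$ with $E(\Theta-\Theta_M)^2\le c_2/4$. Then

$$c_2/4\le E(\Theta_M-\check\Theta_M)^2\le4M^2K\,E\min(1,v^{1/2}|\check\beta-\hat\beta_{\rm GLS}|).$$

*Step 5: passage to one fixed density.* Let $\alpha_n(f)$ be the unconditional mean of $\min(1,v^{1/2}|\check\beta-\hat\beta_{\rm GLS}|)$ under $f$, counting this loss as 0 when $X^{\mathrm T}X$ is singular. The random density $f_\theta$ is independent of $S$. Integrating step 4 over $\mathcal E$ gives

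$$\liminf_nE\alpha_n(f_\theta)\ge c_3>0, \tag{27}$$

where $c_3$ does not depend on $f_*$. Also, $E\int|f_\theta-f_*|\le2a|\Omega_n|\to0$.

The space $\mathcal F$ is complete in $L^1$. Each $\alpha_n$ is continuous on it by dominated convergence, since the Gaussian density and the generalized least squares weights are continuous in $f$ given $S$.

Suppose that $\alpha_n(f)\to0$ for every $f\in\mathcal F$. The closed sets $\{f:\alpha_n(f)\le c_3/2\text{ for all }n\ge n_0\}$, $n_0\ge1$, then cover $\mathcal F$. By Baire's theorem, one of them contains a ball. Take $f_*$ to be its centre. Then $f_\theta$ lies in the ball with probability tending to 1, which contradicts inequality (27). $\square$

## Appendix D: Proof of proposition 1

Let $x$ denote the field. The Borell inequality (Adler and Taylor, 2007) and the Borel–Cantelli lemma give $\sup_{R_n}|x|=O\{(\log n)^{1/2}\}$ almost surely. The ergodic theorem, applied to $x^4$ and to $\sup_{u\in Q_r}|x(\cdot+u)-x(\cdot)|^2$, gives the rest of assumption 1.

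The empirical autocovariances also converge, so $(2\pi)^{-d}P_n(\omega)\,\mathrm d\omega$ converges weakly to the spectral measure. Under condition (5) such a limit is absolutely continuous. This proves the second assertion about that condition.

Now suppose that there is a spectral density $g$. Put

$$d_k(x_n)=\Big\{\int(P_n^{1/2}-k^{1/2})_+^2\Big\}^{1/2}.$$

This functional is Lipschitz on $L^2(R_n)$ with constant $(2\pi)^{d/2}v^{-1/2}$, and $\int P_n1(P_n>4k)\le4d_k(x_n)^2$.

Represent $x$ as $x'+x''$, where the summands are independent Gaussian fields with spectral densities $\min(g,K)$ and $(g-K)_+$. The periodogram $P_n'$ of $x'$ satisfies $EP_n'\le(2\pi)^dK$ and $EP_n'^2\le3(EP_n')^2$. Hence

$$Ed_k(x_n')^2\le k^{-1}\int EP_n'^2\le C_K/k .$$

The covariance operator of $x'$ has norm at most $(2\pi)^dK$. Gaussian concentration therefore bounds the probability that $d_k(x_n')$ exceeds its mean by $\epsilon$ by $\exp(-c\epsilon^2v/K)$, which is summable in $n$. Applying the ergodic theorem to $x''$, we find that almost surely

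$$\limsup_nd_k(x_n)\le(C_K/k)^{1/2}+\Big\{(2\pi)^d\int(g-K)_+\Big\}^{1/2}.$$

Let $k\to\infty$ and then $K\to\infty$. $\square$

## References

Adler, R. J. and Taylor, J. E. (2007) *Random Fields and Geometry*. New York: Springer.

Bickel, P. J. (1982) On adaptive estimation. *Ann. Statist.*, **10**, 647–671.

Chu, T., Wang, H. and Zhu, J. (2014) On semiparametric inference of geostatistical models via local Karhunen–Loève expansion. *J. R. Statist. Soc.* B, **76**, 817–832.

Cox, D. D. (1985) A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.*, **37**, 271–288.

Cressie, N. (1993) *Statistics for Spatial Data*, revised edn. New York: Wiley.

Daley, D. J. and Vere-Jones, D. (2008) *An Introduction to the Theory of Point Processes*, vol. II, 2nd edn. New York: Springer.

Drost, F. C., Klaassen, C. A. J. and Werker, B. J. M. (1997) Adaptive estimation in time-series models. *Ann. Statist.*, **25**, 786–817.

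Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024) Optimal convex M-estimation via score matching. *Preprint* arXiv:2403.16688.

Gill, R. D. and Levit, B. Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Grenander, U. (1954) On the estimation of regression coefficients in the case of an autocorrelated disturbance. *Ann. Math. Statist.*, **25**, 252–272.

Hannan, E. J. (1963) Regression for time series. In *Time Series Analysis* (ed. M. Rosenblatt), pp. 17–37. New York: Wiley.

Hidalgo, J. and Robinson, P. M. (2002) Adapting to unknown disturbance autocorrelation in regression with long memory. *Econometrica*, **70**, 1545–1581.

Hyvärinen, A. (2005) Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.*, **6**, 695–709.

Jeganathan, P. (1982) On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. *Sankhyā* A, **44**, 173–212.

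Lotwick, H. W. and Silverman, B. W. (1982) Methods for analysing spatial processes of several types of points. *J. R. Statist. Soc.* B, **44**, 406–413.

Mardia, K. V. and Marshall, R. J. (1984) Maximum likelihood estimation of models for residual covariance in spatial regression. *Biometrika*, **71**, 135–146.

Pötscher, B. M. (2002) Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. *Econometrica*, **70**, 1035–1065.

Ritov, Y. and Bickel, P. J. (1990) Achieving information bounds in non and semiparametric models. *Ann. Statist.*, **18**, 925–938.

Robinson, P. M. (2010) Efficient estimation of the semiparametric spatial autoregressive model. *J. Econometrics*, **157**, 6–17.

Samarov, A. M. (1987) Robust spectral regression. *Ann. Statist.*, **15**, 99–111.

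Steigerwald, D. G. (1992) Adaptive estimation in time series regression models. *J. Econometrics*, **54**, 251–275.

Stein, C. (1956) Efficient nonparametric testing and estimation. In *Proc. 3rd Berkeley Symp. Mathematical Statistics and Probability*, vol. 1, pp. 187–195. Berkeley: University of California Press.

Stone, C. J. (1975) Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*, **3**, 267–284.
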